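\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{A short proof of the Stein characterisation of the generalized hyperbolic distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaunt characterised the generalized hyperbolic (GH) distribution by a second order Stein operator. We prove both directions of his characterisation from one identity, which writes the product of the density and the operator as a derivative. The proof needs no differential equation for the density, no second solution of Bessel's equation and no estimates for integrals of Bessel functions. In the necessity direction we require the functions to be twice differentiable at the origin, where the operator is singular. The original statement does not spell out this condition; we show that, within its class of functions, the Stein identity holds exactly when the condition does.
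\end{abstract}

\noindent{\bf AMS 2020 Subject Classification:} 60E05; 62E10

\section{Introduction}

The starting point of Stein's method \cite{stein} is that the standard normal law is the only one under which $\E[f'(W)-Wf(W)]=0$ for every sufficiently regular $f$. The usual proof solves the Stein equation $f'(x)-xf(x)=h(x)-\E h(Z)$, $Z\sim N(0,1)$, for indicators $h$ of half-lines, and then estimates the solution to see that it is an admissible choice of $f$; see \cite{chen}. When the target density involves special functions, both steps take much more work.

This paper concerns one such target, the generalized hyperbolic (GH) distribution of Barndorff-Nielsen \cite{barndorff}, whose limiting cases include the variance-gamma, Student's $t$ and generalized inverse Gaussian laws. Fix $\lambda\in\R$, $\delta>0$ and $\alpha>|\beta|$, and write
\[
\nu=\lambda-\tfrac12,\qquad r=r(x)=\sqrt{\delta^2+x^2}.
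\]
The $GH(\lambda,\alpha,\beta,\delta,0)$ distribution has density
\begin{equation}\label{density}
p(x)=c\,\e^{\beta x}r^{\nu}K_\nu(\alpha r),\qquad x\in\R,
\end{equation}
where $c>0$ is a normalising constant and $K_\nu$ is a modified Bessel function (see the Appendix). Other values of the last parameter are obtained by translation. From now on, $Z$ has density (\ref{density}). Gaunt \cite[Proposition 3.1]{gaunt gh} characterised the law of $Z$ by means of the operator
\begin{align}
\A f(x)&=\frac{x^2+\delta^2}{x}f''(x)+\bigg[2\lambda+2\beta x+\frac{2\beta\delta^2}{x}-\frac{\delta^2}{x^2}\bigg]f'(x)\nonumber\\
\label{operator}&\quad+\bigg[2\lambda\beta-(\alpha^2-\beta^2)x+\frac{\beta^2\delta^2}{x}-\frac{\beta\delta^2}{x^2}\bigg]f(x).
\end{align}
For necessity, he derives a second order differential equation for $p$ from a general transformation of Bessel's equation, finds the tails of $p$ and $p'$, and integrates by parts twice. For sufficiency, he solves the Stein equation by variation of parameters, using both Bessel functions $K_\nu$ and $I_\nu$ and their Wronskian, and then estimates the solution and its first two derivatives. We know of no other proof. The general technique of Azmoodeh, Gasbarra and Gaunt \cite{agg} for proving sufficiency assumes that $W$ has finite moments up to a certain order, and calls for an asymptotic analysis of a differential equation for its characteristic function.

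We give a shorter proof, for all the parameter values above and with no assumption on $W$. It rests on the identity
\begin{equation}\label{key}
p\,\A f=\bigg(\frac{\rho}{x}\Big(\frac{f}{w}\Big)'\bigg)',\qquad x\neq0,
\end{equation}
where $\rho$ and $w$ are explicit, smooth and positive, and $w$ decays exponentially. Integrating (\ref{key}) gives necessity. For sufficiency, we solve $\A f=h$ only when $h$ has \emph{compact support and mean zero}. By (\ref{key}), the solution is then a constant multiple of $w$ near each end of the real line, so there is no integral to estimate.

One qualification to the statement in \cite{gaunt gh} is needed. It allows piecewise twice continuously differentiable $f$, and necessity is false if $f''$ may jump at the origin (Remark \ref{origin}). We therefore ask that $f''(0)$ exist. We also compute $\E[\A f(Z)]$ without this condition, and the formula shows that we exclude only the functions for which the Stein identity fails.

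The ingredients have precedents. Identity (\ref{key}) is a case of Lagrange's identity, or reduction of order, for linear differential equations. In Stein's method, the closest work is that of Pek\"oz, R\"ollin and Ross \cite[Lemmas 3.2 and 3.3]{prr}. They factorised a second order operator for the Kummer-$U$ distribution through the first order operator of the density approach, and obtained a double integral solution; our formula (\ref{soln}) is the GH analogue of theirs. Ley, Reinert and Swan \cite[Example 4 and Section 4.5]{lrs} discuss that operator and the variance-gamma operator within a general framework. Gaunt \cite[Remark 3.2]{gaunt vg} tried a double integral for the variance-gamma equation, but found variation of parameters better suited to bounding the solution. We split the range of integration at the origin as in \cite[Lemma 3.1]{gaunt vg}, and our use of mean zero functions of compact support comes from the classical proof of the du Bois-Reymond lemma. What we add is the factorisation of (\ref{operator}), and the observation that with these test functions the characterisation needs no bounds on the solution.

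Section 2 writes the GH density in a convenient notation. Section 3 states and proves the characterisation, and applies the proof to a form of the operator with polynomial coefficients. The three facts about $K_\nu$ that we use are listed in the Appendix.

\section{The generalized hyperbolic density}

For $s\in\R$, define
\[
k_s(x)=r^{-s}K_s(\alpha r),\qquad x\in\R.
\]
Since $r\geq\delta>0$, these functions are smooth and positive. As $r'=x/r$, and $r-|x|\to0$ when $|x|\to\infty$, formulas (\ref{A1})--(\ref{A3}) give
\begin{equation}\label{rules}
k_{-s}=r^{2s}k_s,\qquad k_s'=-\alpha x\,k_{s+1},
\end{equation}
and
\begin{equation}\label{tail}
k_s(x)=O\big(|x|^{-s-1/2}\e^{-\alpha|x|}\big),\qquad |x|\to\infty.
\end{equation}
The density and the two functions in (\ref{key}) are
\[
p=c\,\e^{\beta x}k_{-\nu},\qquad w=\e^{-\beta x}k_\nu,\qquad \rho=c\,r^2k_{-\nu}k_\nu.
\]
By (\ref{rules}), each derivative of $w$ is a finite linear combination of terms $x^i\e^{-\beta x}k_{\nu+j}$ with integers $i,j\geq0$. Since $\alpha>|\beta|$, it follows from (\ref{tail}) that $w$ and all its derivatives decay exponentially as $|x|\to\infty$.

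\section{The Stein operator of the generalized hyperbolic distribution}

\subsection{The characterisation and its proof}

We call $f:\R\to\R$ \emph{piecewise twice continuously differentiable} if $f\in C^1(\R)$, and $f''$ exists and is continuous outside a locally finite set. Formula (\ref{operator}) does not define $\A f(0)$; we take it to be $\lim_{x\to0}\A f(x)$ whenever this limit exists. Values of $\A f$ that are still undefined play no part below and may be assigned arbitrarily. As in \cite{gaunt gh}, we work with the class $\F$ of piecewise twice continuously differentiable $f$ such that $\E|\A f(Z)|<\infty$ and
\begin{equation}\label{growth}
\lim_{|x|\to\infty}|x|^\lambda\e^{-\alpha|x|+\beta x}f^{(j)}(x)=0,\qquad j=0,1,2.
\end{equation}

\begin{proposition}\label{main}
Let $\lambda\in\R$, $\delta>0$ and $\alpha>|\beta|$. A real-valued random variable $W$ has the $GH(\lambda,\alpha,\beta,\delta,0)$ distribution if and only if
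\begin{equation}\label{identity}
\E[\A f(W)]=0
\end{equation}
for every $f\in\F$ such that $f''(0)$ exists.

Moreover, for every $f\in\F$ the left and right derivatives $f''_-(0)$ and $f''_+(0)$ of $f'$ at the origin exist, and
\begin{equation}\label{defect}
\E[\A f(Z)]=\delta^2p(0)\big(f''_-(0)-f''_+(0)\big).
\end{equation}
\end{proposition}

We need one lemma, which is identity (\ref{key}).

\begin{lemma}\label{flux}
Let $f\in C^1(\R)$ and put $u=\e^{\beta x}f$. Then, for $x\neq0$,
\begin{equation}\label{J}
J_f:=\frac{\rho}{x}\Big(\frac{f}{w}\Big)'=c\,\Big(\frac{r^2k_{-\nu}}{x}\,u'+\alpha k_{-\nu-1}\,u\Big),
\end{equation}
and $J_f'=p\,\A f$ at every $x\neq0$ at which $f''$ exists.
\end{lemma}

\begin{proof}
Let $a=r^{2\nu+2}/x$, so that $a'=r^{2\nu}(2\lambda-\delta^2/x^2)$. By (\ref{rules}),
\[
ak_\nu=\frac{r^2k_{-\nu}}{x},\qquad ak_\nu'=-\alpha k_{-\nu-1},\qquad (ak_\nu')'=\alpha^2x\,k_{-\nu}.
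\]
As $f/w=u/k_\nu$ and $\rho/x=c\,ak_\nu^2$, both expressions in (\ref{J}) equal $c\,a(k_\nu u'-k_\nu'u)$. When we differentiate this, the two terms $ak_\nu'u'$ cancel, leaving
\begin{align*}
J_f'&=c\,\big[k_\nu(au')'-(ak_\nu')'u\big]\\
&=c\,k_{-\nu}\bigg[\frac{r^2}{x}u''+\Big(2\lambda-\frac{\delta^2}{x^2}\Big)u'-\alpha^2xu\bigg]\\
&=p\,\bigg[\frac{x^2+\delta^2}{x}(f''+2\beta f'+\beta^2f)+\Big(2\lambda-\frac{\delta^2}{x^2}\Big)(f'+\beta f)-\alpha^2xf\bigg].
\end{align*}
The last bracket is (\ref{operator}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{main}]
\emph{Necessity.} It is enough to prove (\ref{defect}). Let $f\in\F$. By (\ref{tail}), the coefficients of $u'$ and $u$ in (\ref{J}) are $O(|x|^\lambda\e^{-\alpha|x|})$, so (\ref{growth}) gives $J_f(x)\to0$ as $|x|\to\infty$. On each of $(-\infty,0)$ and $(0,\infty)$ the function $J_f$ is continuous, and off a locally finite set it has the continuous derivative $p\,\A f$, which is integrable by assumption. Hence the limits $J_f(0\pm)$ exist and are finite, and
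\[
\E[\A f(Z)]=J_f(0-)-J_f(0+).
\]
By (\ref{J}), $u'(x)/x$ therefore has finite one-sided limits at $0$. This forces $u'(0)=0$, so these limits are the one-sided derivatives $u''_\pm(0)$. The term $\alpha k_{-\nu-1}u$ is continuous and $c\,k_{-\nu}(0)=p(0)$, whence
\[
\E[\A f(Z)]=\delta^2p(0)\big(u''_-(0)-u''_+(0)\big).
\]
Finally, $f'=\e^{-\beta x}u'-\beta f$ gives $f''_\pm(0)=u''_\pm(0)-\beta f'(0)$, and (\ref{defect}) follows.

\emph{Sufficiency.} Let $h\in C_c^\infty(\R)$ satisfy $\E h(Z)=0$. Then $H(x)=\int_{-\infty}^xh(t)p(t)\dd t$ also lies in $C_c^\infty(\R)$. Define the smooth function
\begin{equation}\label{soln}
f(x)=w(x)\int_0^x\frac{tH(t)}{\rho(t)}\dd t.
\end{equation}
Then $J_f=H$, so Lemma \ref{flux} gives $\A f=h$ for $x\neq0$, and hence also at $x=0$. In particular, $\E|\A f(Z)|<\infty$. Because $H$ has compact support, $f$ is a constant multiple of $w$ near each of $\pm\infty$, so (\ref{growth}) holds. Thus (\ref{identity}) applies to $f$, and $\E h(W)=0$.

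Now fix $\psi\in C_c^\infty(\R)$ with $\E\psi(Z)=1$. For any $\phi\in C_c^\infty(\R)$, we may take $h=\phi-(\E\phi(Z))\psi$ to get
\[
\E\phi(W)=\E\psi(W)\,\E\phi(Z).
\]
The law of $W$ is therefore a constant multiple of the law of $Z$. Both are probability measures, so they are equal.
\end{proof}

\begin{remark}\label{origin}
The condition at the origin cannot be dropped. The function $f(x)=\e^{-\beta x}x|x|$ belongs to $\F$, with
\[
\A f(x)=\e^{-\beta x}\big((4\lambda+2)|x|-\alpha^2|x|^3\big),
\]
and (\ref{defect}) gives $\E[\A f(Z)]=-4\delta^2p(0)\neq0$. For $\lambda\leq-1/2$ the failure can be seen directly, as $\A f(x)<0$ for all $x\neq0$. The integration by parts in \cite{gaunt gh} passes over the origin, and so takes for granted that it contributes nothing. For sufficiency, restricting the functions only strengthens the assertion, so that direction holds as stated in \cite{gaunt gh}.
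\end{remark}

\subsection{An application to the operator with polynomial coefficients}

Gaunt \cite{gaunt gh} also considered the operator $\mathcal{B}g=\A(x^2g)$, which has no singularity:
\begin{align*}
\mathcal{B}g(x)&=x(x^2+\delta^2)g''(x)+\big(3\delta^2+2\beta\delta^2x+(2\lambda+4)x^2+2\beta x^3\big)g'(x)\\
&\quad+\big(3\beta\delta^2+(4\lambda+\beta^2\delta^2+2)x+(2\lambda+4)\beta x^2-(\alpha^2-\beta^2)x^3\big)g(x).
\end{align*}
He noted that his solution of the Stein equation, once divided by $x^2$, is in general singular at the origin. The solution (\ref{soln}) vanishes there to second order. This gives a version of the characterisation that needs no convention at $x=0$.

\begin{corollary}
Let $\lambda\in\R$, $\delta>0$ and $\alpha>|\beta|$. A real-valued random variable $W$ has the $GH(\lambda,\alpha,\beta,\delta,0)$ distribution if and only if $\E[\mathcal{B}g(W)]=0$ for every real Schwartz function $g$.
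\end{corollary}

\begin{proof}
If $g$ is a Schwartz function, then $x^2g$ is a smooth member of $\F$, which gives necessity. The function (\ref{soln}) equals $x^2g(x)$, where
\[
g(x)=w(x)\int_0^1\frac{sH(sx)}{\rho(sx)}\dd s.
\]
This $g$ is smooth and is a constant multiple of $w(x)/x^2$ near each of $\pm\infty$, so it is a Schwartz function. It satisfies $\mathcal{B}g=h$, and the proof of sufficiency above applies.
\end{proof}

\appendix

\section{Properties of the modified Bessel function $K_s$}

For $s\in\R$ and $z>0$, the modified Bessel function of the second kind is the smooth positive function $K_s(z)=\int_0^\infty\e^{-z\cosh t}\cosh(st)\dd t$. We use formulas 10.27.3, 10.29.4 and 10.25.3 of \cite{olver}:
\begin{align}
\label{A1}K_{-s}(z)&=K_s(z),\\
\label{A2}\frac{\mathrm{d}}{\mathrm{d}z}\big(z^{-s}K_s(z)\big)&=-z^{-s}K_{s+1}(z),\\
\label{A3}K_s(z)&\sim\sqrt{\frac{\pi}{2z}}\,\e^{-z},\qquad z\to\infty.
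\end{align}

\end{document}
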